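# STATE-CONSTRAINED $H_\infty$ OPTIMAL CONTROL AT LARGE ATTENUATION LEVELS: ASYMPTOTIC SOLUTION AND PSPACE-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon closed-loop $H_\infty$ control of linear systems with polytopic constraints, without the stagewise concavity assumption used by existing active set solvers. With input constraints alone, concavity can be obtained by raising the attenuation level $\gamma$. We show that one state constraint changes the complexity of the problem. For every rational $\gamma\ge1$, computing the optimal cost or the first control to accuracy $1/(\gamma^2\,\mathrm{poly}(n_x))$ is PSPACE-complete. This holds for time-invariant plants of growing order $n_x$ with one input, one disturbance, standard terminal ingredients and explicitly given feasible sets. We also solve the problem asymptotically. For fixed data and initial state, the optimal cost exceeds the nominal cost by $\Gamma\gamma^{-2}+O(\gamma^{-4})$. The coefficient $\Gamma$, and a policy of this accuracy, are obtained by lifting the vertices of multiplier polyhedra. If the nominal problem has independent active constraints and positive multipliers, a rank test decides whether the Riccati solution for its active set gives the exact cost for all large $\gamma$ or for no large $\gamma$. Finally, $\Gamma$ is computable in polynomial time when the multiplier sets have dimension at most one, and is #P-hard to compute when dimension two is allowed.

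*2020 Mathematics Subject Classification.* Primary: 93B36, 93B45; Secondary: 68Q17, 90C31.

*Key words and phrases.* $H_\infty$ control, model predictive control, state constraints, degeneracy, computational complexity.

## 1. Introduction.

Closed-loop min-max predictive control is usually solved over a scenario tree of exponential size [13], or replaced by suboptimal policies [7] and performance bounds [16]. The $H_\infty$ formulation appears to offer an exact and tractable alternative. The disturbance pays $\gamma^2\|w\|^2/2$, so a large $\gamma$ should make every maximization concave. Under concavity, Mayne et al. [10] showed that the solution is piecewise affine. Buerger et al. [3] computed it for input-constrained systems by Riccati recursion along a single trajectory. In fact, without state and terminal constraints and for large $\gamma$, one convex-concave quadratic saddle problem gives the closed-loop cost.

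The method was carried over to state constraints by Buerger et al. [4] and by Jiang et al. [9], who treat degenerate active sets by exploring the vertices of a multiplier polyhedron. Concavity remains a hypothesis in this line of work. The paper [9] closes by noting that, with state constraints, a large $\gamma$ no longer secures the definiteness of its Riccati matrices. Three questions follow. When is the single-trajectory solution correct for large $\gamma$? What replaces it otherwise? Can another efficient method exploit a large $\gamma$?

Our contributions answer these questions. First, we expand the optimal cost to order $\gamma^{-2}$ without any concavity or non-degeneracy assumption (Theorem 3.3). In general, the vertices of the multiplier polyhedra must be combined, and selecting one of them is insufficient.

Second, for regular nominal problems we give a necessary and sufficient rank condition for the single-trajectory cost to be exact for large $\gamma$ (Theorem 3.4). When it fails, concavity fails for every sufficiently large $\gamma$, although the active set is non-degenerate in the sense of [9].

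Finally, we determine the complexity. The leading coefficient is easy to compute if the multiplier sets have dimension at most one (Theorem 4.1), and is #P-hard in dimension two. In general the problem is PSPACE-complete at every $\gamma\ge1$, already with one input, one disturbance and one state constraint (Theorem 4.2). Thus, unless NP = PSPACE, the optimal cost has no short, efficiently checkable certificate, such as an active set or a small scenario tree. The plant order grows in this result, and the accuracy is $\gamma^{-2}$ divided by a polynomial.

Many robust control problems are NP-hard [1], and verifying control invariance is coNP-complete [17]. In our instances all feasible sets are explicit and the disturbance can be made arbitrarily expensive. We use several known ideas: tangent problems from sensitivity analysis [2], max-plus propagation of value functions [11], games against nature [5, 12, 15], the #P-hardness of expectations of piecewise linear functions (compare [6]), and the principle that hedging makes an adversary behave like a coin [14].

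Section 2 states the problem and Section 3 derives the asymptotic solution. Section 4 treats complexity, Section 5 gives an example, and Section 6 concludes.

## 2. Problem formulation.

Consider the system
$$x_{t+1}=Ax_t+B^uu_t+B^ww_t,\tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $w_t\in\mathbb R^{n_w}$. Let $\mathcal X$, $\mathcal U$, $\mathcal W$ and $\mathcal X_f\subseteq\mathcal X$ be polytopes with the origin in their interiors. Put $\mathcal X_N=\mathcal X_f$ and, for $t=N-1,\dots,0$,
$$\mathcal Z_t=\{(x,u):u\in\mathcal U,\ Ax+B^uu\in\mathcal X_{t+1}\ominus B^w\mathcal W\},$$
$$\mathcal X_t=\{x\in\mathcal X:(x,u)\in\mathcal Z_t\text{ for some }u\},$$
where $\ominus$ is the Pontryagin difference. With $Q\succeq0$ and $R\succ0$, the problem of [4, 9, 10] is
$$J_t^*(x)=\min_{u:(x,u)\in\mathcal Z_t}\ \max_{w\in\mathcal W}\Big\{\tfrac12\big(\|x\|_Q^2+\|u\|_R^2-\gamma^2\|w\|^2\big)+J_{t+1}^*(Ax+B^uu+B^ww)\Big\},\tag{2}$$
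where $J_N^*(x)=\frac12\|x\|^2_{P_\gamma}$. Write $\sigma=\gamma^{-2}$. The weight $P_\gamma\succeq0$ may depend on $\gamma$, provided that $P_\gamma=P+O(\sigma)$.

Fix $x_0\in\mathcal X_0$. A policy is *admissible* if $u_t$ depends only on $w_0,\dots,w_{t-1}$ and always $(x_t,u_t)\in\mathcal Z_t$. Then $J_0^*(x_0)$ is the least worst-case total cost of an admissible policy.

The assumptions of [9] are listed next. We impose none of them unless it is named.

**Assumption 1.** For all $x\in\mathcal X_t$ and $(x,u)\in\mathcal Z_t$, the expression in braces in (2) is strictly concave in $w\in\mathcal W$.

**Assumption 2.** The triple $(Q^{1/2},A,B^u)$ is stabilizable, detectable and free of zeros on the unit circle. The terminal cost is the value of the unconstrained infinite-horizon game.

**Assumption 3.** The set $\mathcal X_f$ is robustly invariant under the optimal control law of that game. On $\mathcal X_f$, its optimal control and disturbance lie in $\mathcal U$ and $\mathcal W$.

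The *nominal problem* has $w=0$, terminal weight $P$, and the same constraints $(x_t,u_t)\in\mathcal Z_t$. It is a strictly convex quadratic program in the inputs. Let $(\bar x_t,\bar u_t)$ be its solution, and let $\bar J$ be the cost of this trajectory in (2). Write the inequalities of $\mathcal Z_t$ that are active there as
$$C_t(x-\bar x_t)+D_t(u-\bar u_t)\le0 .$$
For $\mu=(\mu_t,\dots,\mu_{N-1})$ and $t\le s<N$, consider
$$\lambda_N=P\bar x_N,\qquad\lambda_s=Q\bar x_s+A^T\lambda_{s+1}+C_s^T\mu_s,\tag{3a}$$
$$R\bar u_s+(B^u)^T\lambda_{s+1}+D_s^T\mu_s=0,\qquad\mu_s\ge0.\tag{3b}$$
The solutions form the multiplier set $\mathcal M_t$ of the nominal problem started from $\bar x_t$. It is a nonempty polyhedron, and $\mathcal M_N$ is a point. Define
$$q_t(\mu)=\tfrac12\|(B^w)^T\lambda_t(\mu)\|^2 .$$
A function on $\mathcal M_t$ is applied to a longer sequence by discarding the earlier entries.

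**Definition 2.1.** The *tail degree* is $\max_t\dim\mathcal M_t$. The instance is *regular* if the nominal problem satisfies the linear independence constraint qualification (LICQ) and its multiplier $\bar\mu$ is strictly positive.

A regular instance has degeneracy degree zero in the sense of [9]. Its tail degree can still be positive.

## 3. Solution procedure.

In this section the data, $N$ and $x_0$ are fixed. All constants may depend on them, but not on $\gamma$.

### 3.1. Vertex lifting.

Substituting $x=\bar x+\sigma\xi$, $u=\bar u+\sigma\upsilon$ and $w=\sigma\omega$ in (2) suggests the *tangent game*
$$\psi_N(\xi)=\bar x_N^TP\xi,\qquad\hat\psi_t(\zeta)=\max_{\omega}\{\psi_t(\zeta+B^w\omega)-\tfrac12\|\omega\|^2\},\tag{4a}$$
$$\psi_t(\xi)=\min_{\upsilon:\,C_t\xi+D_t\upsilon\le0}\{\bar x_t^TQ\xi+\bar u_t^TR\upsilon+\hat\psi_{t+1}(A\xi+B^u\upsilon)\}.\tag{4b}$$
Let $\mathcal D_t$ be the convex cone of $\xi$ for which (4b) has a feasible $\upsilon$, and let $\mathcal D_N=\mathbb R^{n_x}$.

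If $C_t\xi+D_t\upsilon\le0$, then for every $\omega$ and small $s>0$ the point $\bar x_{t+1}+s(A\xi+B^u\upsilon+B^w\omega)$ lies in $\mathcal X_{t+1}$. Hence
$$A\xi+B^u\upsilon\in\mathcal D_{t+1},\qquad\mathcal D_{t+1}+\operatorname{Im}B^w=\mathcal D_{t+1}.\tag{5}$$

**Algorithm 1.**

1) Solve the nominal problem and set $\mathcal P_N=\mathcal M_N\times(-\infty,0]$. Carry out Steps 2) and 3) for $t=N,\dots,1$.

2) Move each vertex $(\mu,c)$ of $\mathcal P_t$ to $(\mu,c+q_t(\mu))$. Let $\hat{\mathcal P}_t$ be the convex hull of the moved vertices plus the recession cone of $\mathcal P_t$.

3) Let $\mathcal P_{t-1}$ consist of all $(\mu_{t-1},\mu,c)$ with $(\mu,c)\in\hat{\mathcal P}_t$ that satisfy (3b) at stage $t-1$.

4) Return $\Gamma=\max\{c:(\mu,c)\in\mathcal P_0\}$.

**Lemma 3.1.** *Algorithm 1 is well defined. The function $\psi_t$ is finite exactly on $\mathcal D_t$, and*
$$\psi_t(\xi)=\sup\{\lambda_t(\mu)^T\xi+c:(\mu,c)\in\mathcal P_t\}.\tag{6}$$
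*In particular $\Gamma=\psi_0(0)$. For $t\ge1$ and $\zeta\in\mathcal D_t$, the maximum in (4a) is attained at $\omega=(B^w)^T\lambda_t(\mu)$ for some vertex $(\mu,c)$ of $\mathcal P_t$.*

**Proof:** Formula (6) is clear for $t=N$. Suppose that it and the finiteness claim hold at $t\ge1$. On $\mathcal P_t$ we have $\mu\ge0$ and $c\le\psi_t(0)$. So $\mathcal P_t$ contains no line, and on $\mathcal D_t$ the supremum in (6) is a maximum over vertices.

By (5), for $\zeta\in\mathcal D_t$ we may maximize over $\omega$ separately for each vertex. This gives
$$\hat\psi_t(\zeta)=\max_{(\mu,c)\text{ vertex of }\mathcal P_t}\{\lambda_t(\mu)^T\zeta+c+q_t(\mu)\},$$
with the stated maximizer. Thus (6) holds for $\hat\psi_t$ and $\hat{\mathcal P}_t$. Outside $\mathcal D_t$ both sides are $+\infty$, because the recession cone is unchanged.

Now consider the linear program (6) at stage $t-1$. It is feasible, since $\mathcal P_{t-1}$ projects onto $\mathcal M_{t-1}$. Dualizing the equation in (3b) with multiplier $\upsilon$ yields exactly (4b). Strong duality proves (6), with attainment in (4b) whenever the value is finite. By (5), it is finite exactly on $\mathcal D_{t-1}$. $\square$

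### 3.2. Expansion of the optimal cost.

Large disturbances can be disregarded, for the following reason.

**Lemma 3.2.** *Fix $\rho_0>0$. Suppose that, for each large $\gamma$, a policy is admissible as long as all past disturbances have norm at most $\rho_0$. Suppose that its cost is at most $b_\gamma$ when all $\|w_t\|\le\rho_0$, where $b_\gamma$ is bounded below. Then, for large $\gamma$, it extends to an admissible policy with worst-case cost at most $b_\gamma$.*

**Proof:** After the first $w_t$ of norm greater than $\rho_0$, the state still lies in $\mathcal X_{t+1}$. Continue with any admissible policy. States and inputs are bounded, so the cost is then at most $O(1)-\gamma^2\rho_0^2/2$. $\square$

We also use Hoffman's bound [8]. The distance from a point to a nonempty polyhedron $\{v:Mv\le b\}$ is at most a constant, depending only on $M$, times the largest constraint violation at that point. For rational $M$, the logarithm of this constant is bounded by a polynomial in the encoding length of $M$.

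**Theorem 3.3.** *For every instance and every $x_0\in\mathcal X_0$,*
$$J_0^*(x_0)=\bar J+\Gamma\gamma^{-2}+O(\gamma^{-4}).$$
*Let $\upsilon_t$ be the least-norm minimizer in (4b) at $\xi_t=(x_t-\bar x_t)/\sigma$. The policy $u_t=\bar u_t+\sigma\upsilon_t$, extended as in Lemma 3.2 with a small $\rho_0$, is optimal up to $O(\gamma^{-4})$.*

**Proof:** We begin with the lower bound. For any admissible policy, the scaled deviations satisfy $C_t\xi_t+D_t\upsilon_t\le0$. Let the disturbance play $w_t=\sigma\omega_t$ with the maximizers of Lemma 3.1. These come from a finite set, so $w_t\in\mathcal W$ for large $\gamma$. The tangent cost is at least $\Gamma$. Expanding the convex quadratic terms about the nominal trajectory bounds the true cost below by
$$\bar J+\sigma\Gamma+\bar x_N^T(P_\gamma-P)(x_N-\bar x_N)+\tfrac12\sum_t\|u_t-\bar u_t\|_R^2 .$$
Since $\|x_N-\bar x_N\|=O(\sigma+\|u-\bar u\|)$, the last two terms together are at least $-O(\sigma^2)$.

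For the upper bound, the minimizers in (4b) form a polyhedron with a fixed matrix and right-hand side $O(1+\|\xi\|)$. Hoffman's bound gives $\|\upsilon_t\|=O(1+\|\xi_t\|)$. Under the stated policy, all deviations are therefore $O(\sigma+\|w\|)$. For small $\rho_0$ the inactive constraints stay inactive, and the active ones are respected by construction.

Let $T(\omega)$ be the tangent cost of this policy. For some constant $C$, the true cost is at most
$$\bar J+\sigma T(\omega)+C\sigma^2(1+\|\omega\|^2).$$
We have $T(\omega)\le\Gamma$ by optimality, and $T(\omega)\le C'-\|\omega\|^2/4$ by linear growth. Combining these with weights $1-4C\sigma$ and $4C\sigma$ bounds the cost by $\bar J+\sigma\Gamma+O(\sigma^2)$. Lemma 3.2 completes the proof. $\square$

### 3.3. Exactness of the Riccati solution.

Let the instance be regular. Consider the first-order equations of [9] for the nominal active set. They consist of (1), the active equalities, the equations in (3) along the unknown trajectory with terminal weight $P_\gamma$, and
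$$w_t=\sigma(B^w)^T\lambda_{t+1}.$$
This linear system is nonsingular at $\sigma=0$, by the LICQ and strict convexity. For large $\gamma$ it thus has a unique solution, within $O(\sigma)$ of the nominal one. That solution is feasible, has positive multipliers, and has $w_t$ in the interior of $\mathcal W$.

We call it the *single-trajectory solution* and denote its cost by $J^s$. While the active equalities hold, the first-order change in the state and input costs is $\sum_t\lambda_{t+1}(\bar\mu)^TB^ww_t$. Therefore
$$J^s=\bar J+\sigma\Gamma^s+O(\sigma^2),\qquad\Gamma^s=\sum_{t=1}^Nq_t(\bar\mu).\tag{7}$$

Define the subspaces $\mathcal S_N=\mathbb R^{n_x}$ and
$$\mathcal S_t=\{\xi:\ C_t\xi+D_t\upsilon=0\text{ and }A\xi+B^u\upsilon\in\mathcal S_{t+1}\text{ for some }\upsilon\}.$$
They are obtained by passing surplus constraints backwards as in [9], except that the disturbance may not absorb any. The relevant condition is
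$$\operatorname{Im}B^w\subseteq\mathcal S_t,\qquad t=1,\dots,N.\tag{8}$$

**Theorem 3.4.** *Let the instance be regular.*

1) *If (8) holds, then $J_0^*(x_0)=J^s$ for all large $\gamma$.*

2) *If (8) fails, then $\Gamma>\Gamma^s$, and $J_0^*(x_0)-J^s=(\Gamma-\Gamma^s)\gamma^{-2}+O(\gamma^{-4})$. Moreover, Assumption 1 fails for all large $\gamma$.*

**Proof:** Let $(x_t,u_t,w_t,\lambda_t)$ denote the single-trajectory solution.

1) Consider the game in which the active constraints are equalities and all other constraints are dropped. By (8), it is well defined on the affine spaces $\bar x_t+\mathcal S_t$. By backward induction, for small $\sigma$ its value functions $V_t$ are convex quadratics with bounded coefficients and its maximizations are strictly concave. Its optimal policy is affine with bounded gains.

Condition (8) also gives $x_t\in\bar x_t+\mathcal S_t$, by backward induction. We claim that $\lambda_t$ represents the derivative of $V_t$ at $x_t$ along $\mathcal S_t$. This is true at $N$. If it holds at $t+1$, then $w_t$ is stationary by (8), and hence optimal. For a direction $(\xi,\upsilon)$ as in the definition of $\mathcal S_t$, the first-order equations show that the maximized stage objective has derivative $\lambda_t^T\xi$. Taking $\xi=0$ shows that $u_t$ is optimal, and a general $\xi$ proves the claim.

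Hence $V_0(x_0)=J^s$. The affine policy is admissible for small disturbances, so Lemma 3.2 gives $J_0^*(x_0)\le J^s$. Conversely, $(u_t)$ solves the convex program in which the sequence $(w_t)$ is known in advance. Thus $J_0^*(x_0)\ge J^s$.

2) Let (8) fail at stage $t$. After eliminating later states, write the active equalities from stage $t$ onwards as $\mathbf C\xi+\mathbf D\upsilon=0$. Then $\mathcal S_t^\perp=\mathbf C^T\ker\mathbf D^T$. Choose $\delta\mu\in\ker\mathbf D^T$ with $(B^w)^T\mathbf C^T\delta\mu\ne0$. Since $\bar\mu>0$, we can scale it so that the tail of $\bar\mu$, perturbed by $\pm\delta\mu$, stays in $\mathcal M_t$. The two points have different values of $(B^w)^T\lambda_t(\cdot)$.

For $s\ge1$, finiteness of (6) on $\operatorname{Im}B^w$ shows that $q_s$ is constant along recession directions of $\mathcal P_s$. As $q_s$ is convex,
$$(\mu,c)\in\mathcal P_s\ \Longrightarrow\ (\mu,c+q_s(\mu))\in\hat{\mathcal P}_s .\tag{9}$$
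So $\hat{\mathcal P}_t$ contains $(\mu,\sum_{s\ge t}q_s(\mu))$ for every $\mu\in\mathcal M_t$. Averaging the points for $\bar\mu\pm\delta\mu$ gives a point over $\bar\mu$ of height strictly greater than $\sum_{s\ge t}q_s(\bar\mu)$. Applying (9) at the earlier stages yields $\Gamma>\Gamma^s$. The expansion follows from (7) and Theorem 3.3.

It remains to show that Assumption 1 would imply $J_0^*(x_0)=J^s$. Let $T_t$ be the cost of the single trajectory from stage $t$. Playing $w_t$ in (2), and using convexity and the first-order equations, gives inductively
$$J_t^*(x)\ge T_t+\lambda_t^T(x-x_t),\qquad x\in\mathcal X_t .$$
Suppose that $J_{t+1}^*(x_{t+1})=T_{t+1}$, and let $h(w)$ be the expression in braces in (2) at $(x_t,u_t)$. The inequality at $t+1$ gives
$$h(w)\ge h(w_t)-\gamma^2\|w-w_t\|^2/2 .$$
If $h$ is concave, its supergradient at the interior point $w_t$ must vanish. Then $w_t$ is a maximizer and $J_t^*(x_t)=T_t$. Induction finishes the proof. $\square$

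**Remark 1.** Near the initial state of a regular instance, the nominal active set is constant. Case 2) therefore persists under small changes of $x_0$.

## 4. Computational complexity.

All data are now rational. The input includes $\gamma$, $P_\gamma$ and inequality descriptions of $\mathcal Z_0,\dots,\mathcal Z_{N-1}$, so no feasible set has to be computed.

### 4.1. Complexity classification.

If $\dim\mathcal M_t\le1$, let $\chi_t$ be the affine function on $\mathcal M_t$ that agrees with $q_t$ at the vertices. If there is only one vertex, take $\chi_t$ constant.

**Theorem 4.1.** *If the tail degree is at most one, then*
$$\Gamma=\max_{\mu\in\mathcal M_0}\sum_{t=1}^N\chi_t(\mu),$$
*and $\Gamma$ is computable in polynomial time. Given the nominal solution, Algorithm 1 reduces to $O(N)$ subproblems, each involving one stage and one extra scalar.*

**Proof:** By induction, $\mathcal P_t$ is the region below the affine function $\sum_{s>t}\chi_s$ over $\mathcal M_t$. Indeed, its vertices lie over those of $\mathcal M_t$, and moving them adds $\chi_t$. The nominal solution and each point, segment or ray $\mathcal M_t$ can be found in polynomial time by convex quadratic and linear programming.

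For the last claim, parametrize $\mathcal M_{t+1}$ by a scalar. Store $\lambda_{t+1}$ and $\sum_{s>t}\chi_s$ as affine functions of it. Then (3b) describes $\mathcal M_t$ in terms of this scalar and $\mu_t$. $\square$

Call an instance *simple* if it has the following properties:

- $n_u=n_w=1$, $\mathcal U=\mathcal W=[-1,1]$, and $A$ is nilpotent;
- $\mathcal X$ is the intersection of one half-space with a box whose faces cannot be reached from $x_0$;
- Assumptions 2 and 3 hold for every $\gamma\ge1$.

**Theorem 4.2.** *There is a polynomial $p$ for which the following statements hold.*

1) *For all instances, $J_0^*(x_0)$ and the optimal first control can be approximated within $2^{-k}$ in space polynomial in $k$ and the input length.*

2) *On simple regular instances, it is PSPACE-hard to approximate $J_0^*(x_0)$ within $1/(\gamma^2p(n_x))$, and to approximate $\Gamma$ within $1/p(n_x)$. The reduction remains valid if $x_0$ is replaced by any rational state within distance $1/p(n_x)$.*

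3) *On simple instances, it is PSPACE-hard to approximate the optimal first control within $1/(\gamma^2p(n_x))$.*

4) *On simple regular instances of tail degree at most two, computing $\Gamma$ is #P-hard.*

*The reductions in 2) and 3) work with every rational $\gamma\ge1$. Apart from $P_\gamma$, the plant data and $x_0$ are independent of $\gamma$ and have entries bounded by an absolute constant.*

The rest of this section proves the theorem.

### 4.2. A plant with one state constraint.

A *network* has nodes $1,\dots,m$, with $m\ge2$. Each node is either *free* or a *kink*, and node 1 is free. Each kink $j$ has a weight $c_j\in(0,1]$. The connections form a strictly lower triangular matrix $H$, with zero rows at free nodes and $\sum_{i,j}|H_{ji}|\le1/4$.

The nodes are visited in order. At a kink the disturbance first chooses $\omega_j$. At every node the controller then chooses $d_j$. With $y_j=\omega_j+(Hd)_j$ and $y_+=\max(y,0)$, the payoff is
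$$G=\sum_{j\text{ kink}}\Big(c_j|y_j|+c_j\,|d_j-(y_j)_+|-\tfrac12\omega_j^2\Big).\tag{10}$$

We realize this game by a time-invariant plant. Place node $j$ at time $t_j=m^2(j-1)+j^2-1$. The differences $t_j-t_i$, for $i<j$, are distinct, since division by $m^2$ recovers $j-i$ and $j^2-i^2$. Put $L=t_m$ and $N=L+2$. Times in $\{0,\dots,L\}$ without a node are *idle*.

Set $h_{t_j-t_i}=-H_{ji}$, and let all other $h_l$ vanish. Fix $0<\varepsilon\le1/4$. For known signals $r_k,r_k',\rho_k$, use the cost terms and the constraint
$$\ell_k=\tfrac14\big[u_k^2+(u_k+\varepsilon w_{k-1}-r_k)^2+(\varepsilon w_{k-1}-r_k')^2\big],\tag{11a}$$
$$z_k=u_k+\sum_{l=1}^Lh_lu_{k-l}+\varepsilon w_{k-1}+\rho_k\le2.\tag{11b}$$

The state $x_k$ consists of shift registers. They hold $u_{k-1},\dots,u_{k-1-L}$, the disturbances $w_{k-1},w_{k-2}$, and the known signals for times $k-1,\dots,k+L$. Zeros are shifted into the signal registers, and all entries with negative time index are zero. Thus $A$ is nilpotent and (11b) is a half-space constraint on $x_{k+1}$. Take $R=1/2$, and let $\frac12\|x_{k+1}\|_Q^2$ be the last two terms of $\ell_k$.

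The box in $\mathcal X$ bounds the entries $r,r'$ by 8 in absolute value, and all other entries by 2. Let $\mathcal X_f$ be the subset of $\mathcal X$ on which all known signals are bounded by $1/2$.

It remains to choose the signals. Let $\bar u_k=1$ at kink and idle times, and $\bar u_k=0$ otherwise. Write $\tilde u_k=\bar u_k-u_k$. At kink times choose $\rho_k\in[3/4,5/4]$ so that $z_k=2$ when $(u,w)=(\bar u,0)$. At other times put $\rho_k=0$, so that (11b) cannot be active there.

The expression
$$\mathcal L=\sum_{j\text{ kink}}c_j\big(\tilde u_{t_j}+2-z_{t_j}\big)+\sum_{k\text{ idle}}\tilde u_k\tag{12}$$
is a linear form $\sum_k(\phi_k\tilde u_k+\phi_k'\varepsilon w_{k-1})$, with $|\phi_k|\le9/4$ and $|\phi_k'|\le1$. Set
$$r_k=2(\bar u_k+\phi_k),\qquad r_k'=\bar u_k-r_k-2\phi_k' .$$
Then $|r_k|,|r_k'|<8$, and $\mathcal L$ is the linear part of $\sum_k\ell_k$ at $(\bar u,0)$. Finally, define the scaling
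$$\kappa=\varepsilon^2/\gamma^2,\qquad\tilde u_{t_j}=\kappa d_j,\qquad\varepsilon w_{t_j-1}=\kappa\omega_j\quad(j\text{ a kink}).$$

**Lemma 4.3.** *This instance is simple, with nominal solution $\bar u$, and its sets $\mathcal Z_t$ can be written down in polynomial time. Let $J$ be the total cost of a play, and let $\gamma\ge1$.*

1) *If the inputs are admissible and only the disturbances at kinks are nonzero, then $J\ge\bar J+\kappa G$.*

2) *Suppose that $\tilde u_k=0$ at times without a node, $d_j=(y_j)_+$ at kinks, and $\kappa\|d\|_\infty\le1/2$. Then the inputs are admissible and $J\le\bar J+\kappa G+\kappa^2(\|d\|^2+\|\omega\|^2)$.*

3) *Suppose that each kink is fed by exactly one free node, and that different kinks have different free nodes. Then the instance is regular. Also, $\dim\mathcal M_t$ is at most the number of kinks at times $\ge t$ whose free node precedes $t$.*

**Proof:** The transfer function from $u$ to the weighted state is a pure delay, so it has no zeros on the unit circle. Without constraints, the game splits into the pairs $(w_{k-1},u_k)$, with solution
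$$u_k=\frac{r_k-\varepsilon w_{k-1}}2,\qquad w_{k-1}=-\frac{\varepsilon(r_k+2r_k')}{4\gamma^2-3\varepsilon^2}.$$
This defines $P_\gamma=P+O(\sigma)$ as an explicit rational function of $\gamma$. On $\mathcal X_f$ these laws give $|u_k|\le1/2$, a disturbance in $\mathcal W$, and $z_k\le2$. Assumptions 2 and 3 follow.

From any state in $\mathcal X$, the input $-1$ satisfies (11b). Hence $\mathcal X_t$ is $\mathcal X$ with the extra bound $1/2$ on the signals that will still be stored at time $N$. This describes $\mathcal Z_t$ explicitly. Starting from $x_0$, only $|u_k|\le1$ and (11b) at kink times can be active.

At time $N$ the signal registers are empty. The terminal cost is then the remaining part of $\ell_{N-1}$ plus $\frac38\varepsilon^2w_{N-1}^2$. Therefore
$$J=\bar J+\mathcal L+\mathcal R-\tfrac12\gamma^2\|w\|^2,\qquad0\le\mathcal R\le\|\tilde u\|^2+\varepsilon^2\|w\|^2,\tag{13}$$
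where $\mathcal R$ collects the quadratic terms. The form (12) is a positive combination of the slacks of all active constraints. So $\bar u$ is nominally optimal, with positive multipliers.

1) Since the time differences are distinct, $2-z_{t_j}=\kappa(d_j-y_j+\iota_j)$, where $\iota_j$ involves idle inputs only. Moreover $\kappa\sum_j|\iota_j|\le\frac14\sum_{k\text{ idle}}\tilde u_k$. Thus
$$\mathcal L/\kappa\ge\sum_{j\text{ kink}}c_j(2d_j-y_j+3|\iota_j|).$$
Admissibility gives $e_j:=d_j-(y_j)_+\ge-|\iota_j|$. Each bracket equals $|y_j|+2e_j+3|\iota_j|$, which is at least $|y_j|+|e_j|$. Now use (13).

2) Here $\iota_j=e_j=0$, so the constraints hold and $\mathcal L=\kappa\sum_jc_j|y_j|$. A disturbance that does not belong to a kink contributes at most $(\varepsilon^2-\gamma^2/2)w_k^2\le0$ to (13).

3) Modulo the active input bounds, the gradient of (11b) at a kink is a nonzero multiple of the coordinate vector of its free node. This gives the LICQ. It also shows that the stated number is the rank deficiency of the active constraints in the tail problem. $\square$

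### 4.3. Simulation of games against nature.

Let bits $b_1,\dots,b_n$ be set in order. Those indexed by a set $\mathcal C$ are fair coins, and the others are chosen by a maximizing player. Write $s_i=2b_i-1$, and let $\operatorname{val}F$ be the optimal expected value of a payoff $F(b)$. Let $F_i$ be its conditional value after $i$ bits. At a coin,
$$F_i=F_{i-1}+s_i\Delta_i,$$
where $\Delta_i$ depends only on the earlier bits.

Given integer vectors $a_1,\dots,a_E\in\mathbb Z^n$ and $0<\theta\le1$, put
$$\alpha=\max\Big\{2,\,n,\,E,\,\sum_e\|a_e\|_1\Big\},\qquad\eta=\frac1{12\alpha},\qquad\varepsilon=\tau=\frac{\theta}{200\alpha^3}.$$

Build a network with one kink of weight 1 for each bit, followed by one kink of weight $\tau/\eta$ for each $e$. A free node is placed just before the kink of each coin. We use two variants.

- In the *plain* network there are no further nodes, and we require $1\in\mathcal C$.
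- In the *padded* network every remaining kink also receives its own free node, placed at the very beginning.

Write $g_i$ for the controller's move at the kink of bit $i$. Let $\beta_i/\eta$ and $o_e$ be the moves at the free nodes of $i$ and $e$, taken as zero when these nodes are absent. Define $H$ by
$$y_i=\omega_i+\beta_i,\qquad y_e=\omega_e+\eta(a_e^Tg+o_e).$$
The absolute values of its entries sum to at most $3\alpha\eta=1/4$.

Let $o_e^*=0$ for the plain network and $o_e^*=-a_e^T\mathbf 1/2$ for the padded one. Set
$$f(b)=\sum_e|a_e^Tb+o_e^*|,\qquad v=\operatorname{val}f .$$

**Lemma 4.4.** *For both networks and every $\gamma\ge1$,*
$$\Big|\frac{J_0^*(x_0)-\bar J}{\kappa}-\frac n2-\tau v\Big|\le\theta\tau.\tag{14}$$
*For the plain network, the optimal first control is $-\kappa\beta_1/\eta$ with $|\beta_1+\Delta_1|\le4\theta\tau$, where $\Delta_1$ refers to the payoff $\tau f$.*

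**Proof:** We first give a strategy for the disturbance. It plays $\omega_i=s_i$ and $\omega_e=0$. Then $|y_i|\ge1+s_i\beta_i$ and $|(y_i)_+-b_i|\le|\beta_i|$. Changing $g_i$ by one unit changes $\tau\sum_e|a_e^Tg+o_e|$ by at most $\tau\alpha\le1/2$. Hence (10) gives
$$G\ge\frac n2+\tau\sum_e|a_e^Tb+o_e|+\sum_i\big(s_i\beta_i-\tau\alpha|\beta_i|\big).\tag{15}$$

The offsets $o_e$, and $\beta_i$ for $i\notin\mathcal C$, are known before any bit is set. Let $\hat\beta_i$ be $\beta_i$ clipped to $[-\tau\alpha/2,\tau\alpha/2]$, and define
$$F(b)=\tau\sum_e|a_e^Tb+o_e|+\sum_{i\notin\mathcal C}s_i\hat\beta_i .$$

At $i\notin\mathcal C$, the disturbance plays optimally for $F$. If clipping occurred, it takes $s_i=\operatorname{sign}\beta_i$. This is optimal, because it gains $\tau\alpha$ in the second sum and loses at most $\tau\alpha$ in the first. In either case,
$$s_i(\beta_i-\hat\beta_i)-\tau\alpha|\beta_i|\ge-\tau^2\alpha^2/2 .$$

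At a coin we have $|\Delta_i|\le\tau\alpha/2$. The disturbance takes $s_i=\operatorname{sign}(\beta_i+\Delta_i)$, with either sign in a tie. Then
$$s_i(\beta_i+\Delta_i)-\tau\alpha|\beta_i|\ge\tfrac12|\beta_i+\Delta_i|-\tau^2\alpha^2/2 .$$
Since $F(b)=\operatorname{val}F+\sum_{i\in\mathcal C}s_i\Delta_i$ along this play, (15) becomes
$$G\ge\frac n2+\operatorname{val}F-\frac{\alpha^3\tau^2}2+\frac12\sum_{i\in\mathcal C}|\beta_i+\Delta_i|.\tag{16}$$

For the plain network, $\operatorname{val}F=\tau v$. For the padded network, $\operatorname{val}F$ is convex in $(o-o^*,\hat\beta)$. Complementing all bits shows that it is also even in these variables. So $\operatorname{val}F\ge\tau v$, and Lemma 4.3 gives the lower bound in (14).

Next we give a strategy for the controller. It reads $s_i$ as the sign of $\omega_i$, with $s_i=-1$ if $\omega_i=0$. It plays $o=o^*$, $\beta_i=0$ for $i\notin\mathcal C$, and $d_j=(y_j)_+$ at kinks. At coins it hedges with $\beta_i=-\Delta_i$, computed for $\tau f$. Telescoping gives
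$$\sum_is_i\beta_i+\tau f(b)\le\tau v .$$

Let $\delta$ collect the numbers $\delta_i=\omega_i-s_i$ and $\delta_e=\omega_e$. Then
$$|y_i|-\tfrac12\omega_i^2\le\tfrac12+s_i\beta_i-\tfrac12\delta_i^2+2\tau\alpha|\delta_i| .$$
Indeed, the last term is unnecessary if $|\omega_i|\ge|\beta_i|$. Otherwise $|\delta_i|\ge1/2$, and that term covers the error of at most $2|\beta_i|$. Since also $|g_i-b_i|\le|\delta_i|+|\beta_i|$,
$$\begin{aligned}G&\le\frac n2+\tau v+\frac{\alpha^3\tau^2}2+3\tau\alpha\sum_i|\delta_i|+12\tau\alpha\sum_e|\delta_e|-\frac{\|\delta\|^2}2\\&\le\frac n2+\tau v+154\alpha^3\tau^2-\frac{\|\delta\|^2}4 .\end{aligned}$$

The vector of free moves has norm at most $\alpha$. So $\|d\|\le\frac43(\alpha+\|\omega\|)$, while $\|\omega\|\le\alpha+\|\delta\|$. Consequently $\|d\|^2+\|\omega\|^2\le17\alpha^2+6\|\delta\|^2$. For all disturbances in $\mathcal W$ we also have $\kappa\|d\|_\infty\le\max(\kappa\alpha,4\varepsilon/3)\le1/2$. As $\kappa\le\tau^2$, Lemma 4.3 yields
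$$(J-\bar J)/\kappa\le\frac n2+\tau v+163\alpha^3\tau^2-\frac{\|\delta\|^2}8.\tag{17}$$
This proves (14). Applying (16) to an optimal policy and comparing with (17) gives $\frac12|\beta_1+\Delta_1|\le2\theta\tau$. $\square$

We use Shamir's theorem [15] in its public-coin form. For every language in PSPACE, an input can be mapped in polynomial time to a Boolean circuit with ordered inputs, some of which are designated as coins. The optimal acceptance probability $\pi$ is at least $2/3$ for members of the language and at most $1/3$ for non-members.

**Lemma 4.5.** *From such a circuit one can compute in polynomial time a multigraph on $\{0,\dots,n\}$, a coin set containing 1, and an integer $v_0$, with the following property. If $b_0=0$ and the payoff is the number of cut edges, then the conditional value after the first bit is $v_0+2\pi b_1$.*

**Proof:** Put a new coin $b_1$ first, take its conjunction with the circuit output, and use NAND gates only. For a gate with inputs $b,b'$, append two player bits: a claimed output $b''$ and a slack $b'''$. The penalty $(b+b'+2b''-2-b''')^2$ can be made zero exactly when $b''$ is correct, and otherwise it is at least one. The claimed final output minus all penalties is thus an integer quadratic polynomial with conditional value $\pi b_1$.

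We have $2b_ib_j=b_i+b_j-|b_i-b_j|$ and $b_i=|b_i-b_0|$. So twice this polynomial is a constant plus polynomially many terms $\pm|b_i-b_j|$. Remove each negative term with a new final player bit $b$, using
$$-|b_i-b_j|=\max_b\big(|b_i-b|+|b-b_j|\big)-2 .\qquad\square$$

**Proof of Theorem 4.2:**

1) Let $u$ range over a fixed cube containing $\mathcal U$. At each stage, add a multiple of the largest violation of the inequalities of $\mathcal Z_t$. Choose these multiples backwards, each exceeding the Hoffman constant times the Lipschitz constant in $u$ of the remaining objective. Values and minimizers on $\mathcal X_t$ are then unchanged.

The bounds on states, penalties and Lipschitz constants grow by a factor $2^{\mathrm{poly}}$ per stage, so all are $2^{\mathrm{poly}}$. Also, $\mathcal W$ contains a ball of radius $2^{-\mathrm{poly}}$ about the origin. Restricting both players to grids with polynomially many digits therefore changes the value by less than $2^{-k}$. Depth-first search evaluates the grid game in polynomial space. The first-stage objective is strongly convex because $R\succ0$, so a finer grid also approximates the control.

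2) Take the graph of Lemma 4.5, treat $b_0$ as an extra first coin, and let $a_e^Tb=b_i-b_j$ for each edge $\{i,j\}$. Cuts are unchanged by complementing all bits, so $v=v_0+\pi$. Use the padded network with $\theta=1/100$. The instance is regular by Lemma 4.3.

By (14), an approximation of $J_0^*(x_0)$ within $\kappa\tau/100=\tau^3/(100\gamma^2)$ decides membership. Here $1/\tau$ is polynomial in $m\le n_x$. Letting $\gamma\to\infty$ in (14) gives the claim about $\Gamma$.

Now move $x_0$ by at most $\delta_0$. Write $O^*(\delta_0)$ for a quantity bounded by $\delta_0$ times a polynomial in $m$. Each $z_k$, and each linear coefficient of the cost in $(u,\varepsilon w)$, changes by $O^*(\delta_0)$. The coefficient of $u_{L+1}$ stays zero. Shift each free nominal input by $O^*(\delta_0)$ to restore $z=2$ at its kink, and measure $\tilde u$ from the shifted inputs.

Each free $\tilde u_k$ is a combination, with polynomially bounded coefficients, of $\varepsilon w$ and the slacks in (12). These slacks have weights at least $12\alpha\tau$ in $\mathcal L$. On admissible plays, (13) therefore acquires an error of at most
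$$\delta_1(\mathcal L+\varepsilon\|w\|_1),\qquad\delta_1=O^*(\delta_0).$$
If $\delta_1<1$, the shifted input is the new nominal solution, so the new $\bar J$ is computable in polynomial time.

In the lower-bound strategy, $\mathcal L/\kappa\ge n+\tau v-\theta\tau$ and $\varepsilon\|w\|_1=\kappa n$. The bound thus loses only $\kappa O^*(\delta_0)$.

The upper-bound strategy stays admissible. Its extra cost at the kinks is at most $\kappa O^*(\delta_0)(1+\|\delta\|)$, which the last term of (17) absorbs up to $\kappa O^*(\delta_0)$. Every other disturbance contributes at most $\delta_1\varepsilon|w_k|-\gamma^2w_k^2/4\le\kappa\delta_1^2$. For a suitable inverse polynomial $\delta_0$, (14) therefore holds with $2\theta$ in place of $\theta$, which suffices.

3) Use the plain network with $b_0=0$ and $\theta=1/100$. Then $\Delta_1=\tau\pi$. By Lemma 4.4, the optimal first control divided by $12\alpha\kappa\tau$ is within $4\theta$ of $\pi$.

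4) Use the padded network with $E=1$, all bits coins, and an integer vector $a$ given in binary. At any time, only the final kink and at most one coin kink are separated from their free nodes. By Lemma 4.3, the tail degree is at most two.

Here $v=\frac12\mathbb E|a^Ts|$ is a multiple of $2^{-n-1}$. With $\theta=2^{-n-3}$, the limit of (14) recovers $v$ from $\Gamma$. Put $Y=\sum_{i<n}a_is_i$ and $a_n=k$. By symmetry, $2v=\mathbb E|Y-k|$, and
$$\mathbb E|Y-k-1|-2\,\mathbb E|Y-k|+\mathbb E|Y-k+1|=2\Pr(Y=k).$$
Three evaluations of $\Gamma$ thus count the solutions of a subset-sum equation, which is #P-hard. $\square$

Table 1. Complexity of the coefficient $\Gamma$

| Tail degree | Complexity |
|---|---|
| at most 1 | polynomial time |
| at most 2 | #P-hard to compute exactly |
| unrestricted | PSPACE-hard to approximate to inverse polynomial accuracy |

## 5. Numerical example.

The following example illustrates Section 3, which does not need Assumptions 2 and 3. Let $N=2$, $Q=0$, $R=1$ and
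$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&0&1\end{bmatrix},\quad B^u=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad B^w=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad x_0=\begin{bmatrix}0\\0\\4\end{bmatrix}.$$
The terminal cost is $\frac12(x^{(1)}+x^{(2)}-x^{(3)})^2$. Take $\mathcal U=[-1,1]$, $\mathcal W=[-\frac12,\frac12]$ and
$$\mathcal X=\mathcal X_f=\{x:\|x\|_\infty\le5,\ x^{(2)}\le1\}.$$

The nominal input is $(0,1)$ and $\bar J=5/2$. The input and state bounds are both active at stage 1, with multipliers 1 and 2. The instance is regular. However, $\mathcal S_1=\{\xi:\xi^{(1)}=0\}$, so (8) fails.

On $\mathcal M_1$ the state multiplier $\nu$ ranges over $[0,3]$. We have $q_1=(\nu-2)^2/2$, $\chi_1=2-\nu/2$ and $q_2=2$. Evaluating at $\nu=2$ gives
$$J^s=\tfrac52+2\gamma^{-2}+O(\gamma^{-4}),\qquad J_0^*(x_0)=\tfrac52+3\gamma^{-2}+O(\gamma^{-4}).$$

The first-stage tangent objective is $2+\max(2-2\upsilon,\ \frac12+\upsilon)$, so the policy of Theorem 3.3 applies $u_0=\gamma^{-2}/2$. The single-trajectory solution applies $u_0=0$, whose worst-case cost is at least $\frac52+4\gamma^{-2}$ for large $\gamma$. To leading order, it predicts at most half of the extra cost that the disturbance can impose on its own control.

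## 6. Conclusion.

Raising the attenuation level does not make state-constrained $H_\infty$ optimal control tractable, unless P = PSPACE. A state constraint can create kinks in the cost-to-go, at which even a very expensive disturbance has discrete choices. Hedging by the controller turns some of these choices into coin tosses. For regular instances, the rank condition (8) identifies exactly when Riccati recursion on the nominal active set gives the optimal cost for large $\gamma$. Vertex lifting gives the leading correction in all cases.

Two limitations remain. The expansion is pointwise, with constants that depend on the instance and the initial state. The hard instances have growing state dimension, so the complexity for plants of small fixed order is not settled here.
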